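# The Price of Composition for Lattice-Linear Approximation Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattice-linear predicate (LLP) algorithms attain the classical $f$-approximation for set cover of frequency $f$, but on a sublattice that depends on the instance. We ask what is possible for a *compositional* algorithm: the lattice is fixed in advance, each constraint contributes its own predicate, and the least solution of the conjunction estimates the optimal value. For fixed $f\ge2$ and $m$ sets, we show that the best ratio is $m^{1-1/f}$ up to polylogarithmic factors, among algorithms of polynomial size and polynomially many rounds built from monotone real operations of bounded arity. For vertex cover this is $\sqrt m$. The upper bound allows weights and binary implications. The lower bound is unconditional, holds for randomized algorithms and unit weights, and is exponential for polynomially smaller ratios. The same threshold governs the approximation of maximum matching size by polynomial-size monotone real circuits.

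## 1 Introduction

In *weighted set cover* we are given $m$ weighted sets and must cover every element at minimum cost. The *frequency* $f$ is the largest number of sets containing one element, and $f=2$ gives vertex cover. The primal-dual method of Bar-Yehuda and Even [4] is an $f$-approximation. Streit and Garg [16] recently expressed it as a *lattice-linear predicate* (LLP) algorithm [9] and extended it to covers that must respect binary implications between sets.

An LLP algorithm finds the least state of a lattice satisfying a predicate, by raising coordinates that are provably too small. One attraction of the framework is that conjunction preserves lattice-linearity, so a problem can be assembled one constraint at a time. In scheduling, for example, each prerequisite contributes an inequality $G[j]\ge G[i]+t_j$, whatever other prerequisites are present [2].

The approximation algorithms of [16] are not assembled this way. They are lattice-linear on the ideal below a greedy solution, and that ideal changes with the instance. On the edges $(1,3)$ and $(2,4)$, the lexicographic matching algorithm selects two edges. Once $(1,2)$ is added, it selects only one. Conjoining a predicate can never lower a least solution.

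We ask whether this dependence on the instance is necessary. *If the lattice is fixed, and every element brings its own lattice-linear predicate, how well can the least solution approximate the optimum?*

We ask only for the optimal *value*, because a cover that grows monotonically with the instance is easily ruled out. Direct every pair of vertices toward an endpoint that a deterministic algorithm selects when that pair is the only edge. Some vertex has out-degree at least $(m-1)/2$. On the star of its out-edges the optimum is one, yet every leaf is selected. No such argument applies to values, since the optimal value is itself monotone.

It turns out that composition raises the ratio from $f$ to about $m^{1-1/f}$. That ratio is reached by a simple algorithm which randomly rescales the weights and solves a bottleneck problem. Polynomially many further coordinates, prices and rounds can improve it by at most polylogarithmic factors.

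**Contributions.** Fix $f\ge2$. We prove the following in the model of Section 2.

- A randomized compositional algorithm estimates the optimum of weighted set cover with binary implications within a factor $O(m^{1-1/f})$. It uses $m+1$ coordinates and $m+1$ rounds. For integer weights of polynomial bit length, a nonuniform deterministic version has polynomial size (Section 3).
- Every compositional $\alpha$-approximation with size $s$, $T$ rounds and operations of arity $r$ satisfies
$$sT\;\ge\;\tfrac1{40}\exp\Big(\Omega\Big(\frac{m^{1-1/f}}{\alpha\, r\log^3 m}\Big)\Big).$$
This holds with randomization, with unit weights, and without implications. It follows from a lower bound for monotone real circuits, which also applies to maximum matching size (Section 4).
- For constant $\alpha$ and bounded arity, the instance must be allowed to choose among exponentially many polynomial-size, polynomial-round algorithms, if none of them may overestimate the optimum (Section 4.3).

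**Related work.** Gupta and Kulkarni [10] also give a lattice-linear 2-approximation for vertex cover. Neither they nor Streit and Garg require the predicate to decompose over the edges.

Our lower bound uses the approximation method of Razborov [15]. For bipartite perfect matching on $n$ vertices, Cavalar, Göös, Riazanov, Sofronova and Sokolov [6] proved a monotone Boolean lower bound of $2^{n^{1/3-o(1)}}$ through a sunflower lemma for matchings. Rao [14] improved this to $\exp(\Omega(\sqrt n))$ through a spread lemma for matchings. We follow the same route, and we claim no improvement for graphs with Boolean gates and constant $\alpha$. What we add is the dependence on $\alpha$ up to the point where the problem becomes easy, the extension to real gates and to every frequency, and the matching algorithm. To our knowledge the threshold had not been determined even for $f=2$.

Our sunflower lemma combines the random coloring of [6] with the encoding argument of [1, 8]. Lower bounds for monotone real circuits originate with Pudlák [13] and Haken and Cook [11], and our treatment of real gates adapts Pudlák's. Approximation has also been studied for clique under monotone circuits [5] and for pure dynamic programs [12]. On the algorithmic side, propagating exponential variables along a digraph is due to Cohen [7], and Assadi, Khanna and Li [3] sample vertices to estimate matching size in streams.

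## 2 Preliminaries

Asymptotic constants may depend on $f$. Let $\mathcal S$ be a collection of $m\ge3$ sets. We identify an element with the collection of sets containing it, so a *possible element* is a nonempty $x\subseteq\mathcal S$ with $|x|\le f$.

An instance consists of a family $\mathcal U$ of possible elements, weights $w:\mathcal S\to\mathbb R_{\ge0}$, and implications $I\subseteq\mathcal S\times\mathcal S$. A collection $\mathcal C\subseteq\mathcal S$ is a *feasible cover* if it meets every $x\in\mathcal U$, and if $Y\in\mathcal C$ and $(Y,Z)\in I$ imply $Z\in\mathcal C$. The least weight of a feasible cover is $\mathrm{OPT}$. An instance is *plain* if all weights are one and $I=\varnothing$.

A *state* is a vector $G\in\mathbb R_{\ge0}^J$, ordered componentwise. An index $i$ is *forbidden* in $G$ if the predicate fails at every $H\ge G$ with $H[i]=G[i]$. A predicate is *lattice-linear* if every state where it fails has a forbidden index [9].

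**Definition 1 (Rule).** *An* operation *of arity at most $r$ is any nondecreasing function from at most $r$ nonnegative reals to a nonnegative real. A* rule *is a predicate $G[i]\ge\varphi(G)$, where $\varphi$ is computed from the coordinates and the weights by a fixed sequence of operations.*

We always take $r\ge2$. When a rule fails, its index $i$ is forbidden, and the *advance* is $G[i]:=\varphi(G)$. Sums, products, minima and maxima of any number of terms can be built from binary operations. So can definite Horn clauses of any width.

More generally, consider a predicate on $r$ coordinates that has a least satisfying state above every state. It is a conjunction of $r$ rules, where the $i$th operation returns the $i$th coordinate of that least state.

**Definition 2 (Compositional program).** *A* program *consists of an index set $J$, an output index $o\in J$, and conjunctions of rules: $B_0$, one $B_x$ for each possible element, and one $B_{Y,Z}$ for each possible implication. All are chosen before the instance. The predicate of an instance is*
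$$B\equiv B_0\wedge\bigwedge_{x\in\mathcal U}B_x\wedge\bigwedge_{(Y,Z)\in I}B_{Y,Z}.$$
*The* size *of the program is its total number of indices, rules and operations.*

A *round* simultaneously raises each coordinate to the largest value that a rule of $B$ demands of it. By monotonicity, advances from $\mathbf 0$ never exceed a satisfying state. Likewise, $T$ advances in any order never get further than $T$ rounds. A lower bound on rounds therefore applies to every schedule.

**Definition 3 (Approximation).** *A program is a $T$-round $\alpha$-approximation if, on every instance considered, $T$ rounds from $\mathbf 0$ reach a state satisfying $B$ with $\mathrm{OPT}/\alpha\le G[o]\le\mathrm{OPT}$. A* randomized *program is a distribution over programs, with common bounds on size and arity, that achieves this on each instance with probability at least $2/3$.*

Any lower bound must restrict both the rounds and the arity.

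*Example 1.* List the subcollections of $\mathcal S$ by increasing cardinality, and let one coordinate hold a position in the list. The rule for $x$ advances it to the first position, at or after the current one, whose subcollection meets $x$. The least solution is an optimal cover of the plain instance, but the list is exponentially long.

Alternatively, let each element raise a coordinate of its own. A single operation of arity $O(m^f)$ can then return the value of the linear relaxation, which is an $f$-approximation in two rounds.

We will use the primal-dual guarantee in the following form.

**Theorem 1 ([4]).** *Let $\mathcal V$ be a family of possible elements, and let $\tau$ be the least weight of a collection meeting all of them. There are prices $\lambda_y\ge0$ for $y\in\mathcal V$ with $\sum_{y\ni Z}\lambda_y\le w(Z)$ for every $Z\in\mathcal S$ and $\sum_y\lambda_y\ge\tau/f$.*

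## 3 Weighted Set Cover via a Random Bottleneck

Minimizing the *largest* weight in a cover is a compositional problem. We use it to estimate the total weight, after dividing each weight by an independent exponential variable.

> **Algorithm LLP-RandomBottleneck**
>
> **Setup:** draw independent exponentials $u_Y$ of mean one for $Y\in\mathcal S$, and write $h(Y)=w(Y)/(6u_Y)$
>
> $G$: array$[\mathcal S\cup\{o\}]$ of reals, initially $0$
>
> $B_0$: $\;G[Y]\ge h(Y)$ for every $Y\in\mathcal S$
>
> $B_{Y,Z}$: $\;G[Y]\ge G[Z]$
>
> $B_x$: $\;G[o]\ge\min_{Y\in x}G[Y]$
>
> **return** $G[o]$

To analyze the algorithm we absorb the implications into the elements. Let $\mathcal U^+$ contain every collection $\{Z_Y:Y\in x\}$, where $x\in\mathcal U$ and each $Z_Y$ is reachable from $Y$ in $(\mathcal S,I)$. We allow $Z_Y=Y$. Every member of $\mathcal U^+$ has at most $f$ sets.

**Lemma 1.** *All of the following hold:*

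(i) *after $m+1$ rounds the predicate is satisfied and $G[o]=\max_{y\in\mathcal U^+}\min_{Z\in y}h(Z)$, where an empty maximum is zero,*

(ii) *every feasible cover meets every member of $\mathcal U^+$,*

(iii) *every collection meeting all members of $\mathcal U^+$ has weight at least $\mathrm{OPT}$.*

*Proof.* After $m$ rounds, $G[Y]$ is the largest $h(Z)$ among the sets reachable from $Y$. One more round gives $G[o]=\max_{x\in\mathcal U}\min_{Y\in x}G[Y]$. Choosing a maximizing $Z_Y$ for each $Y$ gives (i).

For each $x\in\mathcal U$, a feasible cover contains some $Y\in x$ and everything that $Y$ reaches. This gives (ii).

For (iii), let $\mathcal T$ meet every member of $\mathcal U^+$. Let $\mathcal C\subseteq\mathcal T$ consist of the sets that reach only sets of $\mathcal T$. Then $\mathcal C$ respects the implications. If $\mathcal C$ missed some $x\in\mathcal U$, we could choose $Z_Y\notin\mathcal T$ for every $Y\in x$, and $\mathcal T$ would miss a member of $\mathcal U^+$. So $\mathcal C$ is feasible. □

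**Theorem 2.** *Let $\alpha=36f^22^f m^{1-1/f}$. LLP-RandomBottleneck is a randomized $(m+1)$-round $\alpha$-approximation of size $O(m^f)$ and arity two. For integer weights at most $W$, there is a deterministic $(m+2)$-round $\alpha$-approximation of arity two and size polynomial in $m$ and $\log(W+1)$.*

*Proof.* Let $\mathcal C^*$ be an optimal cover. Lemma 1 gives $G[o]\le\max_{Z\in\mathcal C^*}h(Z)$. This settles the case $\mathrm{OPT}=0$. Otherwise,
$$\Pr[G[o]>\mathrm{OPT}]\le\sum_{Z\in\mathcal C^*}\Pr\Big[u_Z<\frac{w(Z)}{6\,\mathrm{OPT}}\Big]\le\frac16 .$$

For the other direction, put $\theta=\alpha/(6\,\mathrm{OPT})$ and $R=\{Z:h(Z)\ge\mathrm{OPT}/\alpha\}$. Each $Z$ lies in $R$ independently with probability $\pi_Z=1-e^{-\theta w(Z)}$. By Lemma 1(i), it suffices that $R$ contain a member of $\mathcal U^+$.

Call $Z$ *light* if $w(Z)\le\mathrm{OPT}/(2m)$, and let $\mathcal V$ consist of the members of $\mathcal U^+$ with no light set. The light sets weigh at most $\mathrm{OPT}/2$ in total. By Lemma 1(iii), meeting all of $\mathcal V$ therefore costs at least $\mathrm{OPT}/2$. Theorem 1 gives prices on $\mathcal V$ with total $\Pi\ge\mathrm{OPT}/(2f)$. Write $\pi(y)=\prod_{Z\in y}\pi_Z$ and define
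$$X=\sum_{y\in\mathcal V}\lambda_y\frac{\mathbf 1[y\subseteq R]}{\pi(y)},\qquad\text{so that}\quad \mathbb E X=\Pi .$$

For a set $Z$ that is not light,
$$d_Z:=\frac1{\pi_Z}-1\le\frac1{\theta w(Z)}\le\frac{12m}{\alpha}\le m^{1/f}.$$
Hence $1+d_Z\le2m^{1/f}$. Put $A=(2m^{1/f})^{f-1}$. For $y,y'\in\mathcal V$, telescoping the product gives
$$\frac1{\pi(y\cap y')}-1=\prod_{Z\in y\cap y'}(1+d_Z)-1\le A\sum_{Z\in y\cap y'}d_Z .$$
Using $d_Z\sum_{y\ni Z}\lambda_y\le d_Zw(Z)\le1/\theta$, and summing only over sets $Z$ that are not light, we obtain
$$\operatorname{Var}X=\sum_{y,y'}\lambda_y\lambda_{y'}\Big(\frac1{\pi(y\cap y')}-1\Big)\le A\sum_Z d_Z\Big(\sum_{y\ni Z}\lambda_y\Big)^2\le\frac{Af\,\Pi}{\theta}.$$
Since $\theta\Pi\ge\alpha/(12f)$, Chebyshev's inequality yields $\Pr[X=0]\le12f^2A/\alpha=1/6$. This proves the first claim.

For the second, run an odd number $L$ of independent copies. Add a rule that returns the median of their outputs, using a sorting network of minima and maxima. By Hoeffding's inequality, a given instance fails with probability at most $e^{-L/18}$. There are $2^{O(m^f+m\log(W+1))}$ instances, so for some $L=O(m^f+m\log(W+1))$ one choice of the exponentials succeeds on all of them. □

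On plain instances, whether one copy exceeds a given threshold is a disjunction of the bits $[x\in\mathcal U]$. The deterministic program is then a majority of disjunctions. We show next that this is close to optimal.

## 4 Hardness for Compositional Programs

We now consider plain instances, and call sets *vertices*. Let $n=\lfloor m/f\rfloor$, fix disjoint collections $V_1,\dots,V_f\subseteq\mathcal S$ of size $n$, and let $V$ be their union. An *edge* is a possible element with one vertex in each $V_i$. A *matching* is a family of disjoint edges, and $V(M)$ is the vertex set of a matching $M$.

For $0<p<1$ we use two random instances.

- $P$ is a uniformly random matching with $n$ edges. Its optimum is $n$.
- $N$ consists of all edges meeting $S$, where $S$ contains each vertex of $V$ independently with probability $p$. Its optimum is at most $|S|$.

Define
$$\kappa=\frac{(n/e)^{f-1}}{16},\qquad \rho=\Big(\frac{200}{\kappa}\Big)^{1/f},\qquad \delta=\frac1{f\ln m},\qquad D=\lceil f\ln^2m\rceil+1 .$$
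Assume $m$ is large enough that $\kappa\ge1$. Note that $\kappa^\delta\le e$ and $\rho=\Theta(m^{-(1-1/f)})$. For a fixed matching $M$ with $\ell$ edges,
$$\Pr[M\subseteq P]=\Big(\frac{(n-\ell)!}{n!}\Big)^{f-1}\le\Big(\frac en\Big)^{(f-1)\ell}=(16\kappa)^{-\ell}.\tag{1}$$

### 4.1 Covering Spread Matchings

A nonnegative measure $\mu$ on matchings is *spread* if $\mu(\{M:M\supseteq K\})\le\kappa^{-|K|}$ for every matching $K$. We will show that $N$ almost always contains a member of a spread family of small matchings. The proof exposes $S$ in pieces, each of which slightly shortens the matchings that remain to be covered.

For $j\ge1$ write $j^-=\lceil(1-\delta)j\rceil-1$. Let $\mu$ be supported on matchings with $j$ edges, and let $R\subseteq V$. A matching $M$ in the support is *good* for $R$ if the support contains a *witness* $M'$ such that at most $j^-$ edges of $M'$ miss $R$, and all of these belong to $M$. Otherwise $M$ is *bad*.

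**Lemma 2.** *Let $\mu$ be spread and supported on matchings with $j\ge1$ edges. Let $R$ contain each vertex independently with probability $\sigma=j\rho\le1$. With probability at least $1-e^{-j}$, the bad matchings have measure at most $4^{-j}$.*

*Proof.* Independently of $R$, choose a uniformly random coloring $\chi:V\to\{1,\dots,j\}$. Call $M$ *aligned* if each of its edges is monochromatic and different edges have different colors. This has probability $j!/j^{fj}\ge(ej^{f-1})^{-j}$.

For $Q\subseteq V$, let $\mathcal B(\chi,Q)$ consist of the aligned matchings $M$ that are bad for some $R_0$ with $R_0\cup V(M)=Q$. For fixed $M$ and $Q\supseteq V(M)$ we have
$$\Pr[R\cup V(M)=Q]=\sigma^{-fj}\Pr[R=Q].$$
Summing over $M$, $\chi$ and $Q$ gives
$$(ej^{f-1})^{-j}\;\mathbb E\,\mu(\text{bad})\;\le\;\sigma^{-fj}\max_{\chi,Q}\mu(\mathcal B(\chi,Q)).\tag{2}$$

Fix $\chi$ and $Q$ with $\mathcal B(\chi,Q)$ nonempty, and fix a member $M'$. Consider any member $M$, with its set $R_0$. An edge of $M'$ that misses $R_0$ lies in $Q\setminus R_0\subseteq V(M)$, and it is monochromatic. The color classes of $V(M)$ are exactly the edges of $M$, so this edge belongs to $M$.

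Since $M$ is bad, there are at least $\lceil(1-\delta)j\rceil$ such edges. Thus every member contains one of at most $2^j$ submatchings of $M'$ of that size. By spreadness,
$$\mu(\mathcal B(\chi,Q))\le2^j\kappa^{-(1-\delta)j}\le(2e/\kappa)^j .$$
Substituting in (2) and using $\kappa\rho^f=200$,
$$\mathbb E\,\mu(\text{bad})\le\Big(\frac{2e^2}{200\,j}\Big)^j\le(4e)^{-j}.$$
Markov's inequality completes the proof. □

**Lemma 3.** *Let $0<\varepsilon<1$ and $1\le\ell\le n$ satisfy $D\,(\ell+\ln(D/\varepsilon))\,\rho\le p$. Let $\mathcal F$ be a family of more than $\kappa^\ell$ matchings with $\ell$ edges each. There is a matching $K$ with $|K|<\ell$ such that, with probability at least $1-\varepsilon$, some $M\in\mathcal F$ satisfies $K\subseteq M$ and $M\setminus K\subseteq N$.*

*Proof.* Write $\mathcal F_K=\{M\in\mathcal F:M\supseteq K\}$, and choose $K$ maximizing $|\mathcal F_K|\,\kappa^{|K|}$. Comparison with the empty matching shows that $|K|<\ell$. By maximality, the uniform probability measure $\mu_0$ on $\{M\setminus K:M\in\mathcal F_K\}$ is spread.

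Put $j_0=\ell-|K|$ and $j_{i+1}=j_i^-$, stopping at zero. Since $j^-<(1-\delta)j$, there are at most $D$ stages. Starting from $S_0=\varnothing$, we maintain a vertex set $S_i$ and a spread measure $\mu_i$ on matchings with $j_i$ edges, with this invariant:

> For each $T$ in the support of $\mu_i$, there is an $M\in\mathcal F_K$ such that every edge of $M\setminus K$ missing $S_i$ belongs to $T$.

Let $\Lambda=\ln(D/\varepsilon)$. In stage $i$, draw $\lceil\Lambda/j_i\rceil$ independent sets as in Lemma 2, and add them all to $S_i$ to obtain $S_{i+1}$. Except with probability $e^{-\Lambda}$, one of them, $R$, has bad measure at most $4^{-j_i}$.

Discard the bad matchings. Move the mass of each good $T$ to a submatching of $T$ with exactly $j_{i+1}$ edges, chosen to contain all edges of its witness that miss $R$. This defines $\mu_{i+1}$. Passing to submatchings preserves spreadness. The invariant for the witness gives the invariant for the new matching.

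All stages succeed with probability at least $1-De^{-\Lambda}=1-\varepsilon$. The $j_i$ are distinct positive integers until the process stops, so the discarded mass is at most $1/3$. The final measure is therefore nonzero, and it is supported on the empty matching. By the invariant, the final vertex set meets every edge of $M\setminus K$ for some $M\in\mathcal F_K$.

The union of the sets drawn in all stages contains vertices independently, each with probability at most
$$\sum_i\lceil\Lambda/j_i\rceil j_i\rho\le D(\Lambda+\ell)\rho\le p.$$
It can therefore be coupled to be a subset of $S$. □

### 4.2 Approximating Monotone Real Circuits

A *monotone real circuit* has one input bit for each edge, and each gate applies an operation to inputs and earlier gates. We write $g(H)$ for the value of a gate $g$ on a family $H$ of edges.

An *approximator of width $k$* is a function $a$ from matchings with at most $k$ edges to $\mathbb R_{\ge0}$, nondecreasing under inclusion. It extends to every family $H$ by
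$$\hat a(H)=\max\{a(M):M\subseteq H\text{ is a matching},\ |M|\le k\}.$$
A nonempty matching $M$ is *critical* if $a(M)>a(M')$ for every $M'\subsetneq M$. The approximator is *sparse* if, for every $\ell$, it has at most $\kappa^\ell$ critical matchings with $\ell$ edges.

Let $k\ge1$ be an integer with
$$k\le\frac{c_0\,p\,m^{1-1/f}}{r\ln^3m},\tag{3}$$
where $c_0>0$ is a sufficiently small constant depending on $f$. Put $\varepsilon=2^{-k}m^{-2frk}$. Then $D=O(\ln^2m)$ and $rk+\ln(D/\varepsilon)=O(rk\ln m)$. So (3) makes Lemma 3 applicable for every $\ell\le rk$. It also forces $m$ to be large enough that $\kappa\ge1$.

**Lemma 4.** *Let $a_1,\dots,a_q$ be approximators of width $k$, let $\varphi$ be an operation of arity $q\le r$, and put $F(H)=\varphi(\hat a_1(H),\dots,\hat a_q(H))$. There is a sparse approximator $a$ of width $k$ such that*

(i) $\Pr[\hat a(N)>F(N)]\le2^{-k}$, *and*

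(ii) $\Pr[\hat a(P)<F(P)]\le2^{-k}$.

*Proof.* Let $b$ be the restriction of $F$ to matchings with at most $rk$ edges. Monotonicity gives $\hat b\le F$ everywhere. Moreover $\hat b(P)=F(P)$, because the submatchings attaining $\hat a_1(P),\dots,\hat a_q(P)$ together form a matching with at most $rk$ edges.

While $b$ is not sparse, let $\mathcal F$ be its critical matchings of an offending size, and take $K$ from Lemma 3. Let $\theta$ be the least value of $b$ on $\mathcal F_K$. Replace $b(M)$ by $\max\{b(M),\theta\}$ for every $M\supseteq K$. The result is again nondecreasing.

This step raises $\hat b(N)$ only if $K\subseteq N$ and no member of $\mathcal F_K$ lies in $N$. That event has probability at most $\varepsilon$.

Each step strictly raises $b(K)$, since the members of $\mathcal F_K$ are critical, and no step creates a new value. There are at most $m^{frk}$ matchings in the domain and at most that many values. So $b$ becomes sparse within $m^{2frk}$ steps. At that point $\hat b(P)\ge F(P)$ always, and $\hat b(N)\le F(N)$ except with probability $m^{2frk}\varepsilon=2^{-k}$.

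Let $a$ be the restriction of $b$ to matchings with at most $k$ edges. It is sparse and $\hat a\le\hat b$, which gives (i). If $\hat a(P)<\hat b(P)$, then an inclusion-minimal submatching of $P$ attaining $\hat b(P)$ is critical for $b$ and has more than $k$ edges. By (1), this has probability at most
$$\sum_{\ell>k}\kappa^\ell(16\kappa)^{-\ell}\le2^{-k}.$$
This gives (ii). □

**Theorem 3.** *Let $k\ge1$ be an integer satisfying (3). If $g$ is the output of a monotone real circuit with $s$ gates of arity at most $r$, then for every real $t$,*
$$\Pr[g(P)\ge t]-\Pr[g(N)\ge t]\le\frac1{15}+s2^{-k}.$$

*Proof.* The input bit of an edge $x$ is represented exactly by the sparse approximator $M\mapsto\mathbf 1[x\in M]$. Apply Lemma 4 to the gates in topological order, and let $a$ approximate the output. Since operations are nondecreasing, induction and a union bound give
$$\Pr[\hat a(N)>g(N)]\le s2^{-k},\qquad\Pr[\hat a(P)<g(P)]\le s2^{-k}.$$

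If $a(\varnothing)\ge t$, then $\Pr[g(N)\ge t]\ge1-s2^{-k}$, and the claim follows. Otherwise $\hat a(P)\ge t$ requires $P$ to contain a critical matching. By (1) and sparsity, this has probability at most $\sum_{\ell\ge1}16^{-\ell}=1/15$. Hence $\Pr[g(P)\ge t]\le1/15+s2^{-k}$. □

### 4.3 From Circuits to Programs

**Theorem 4.** *For every $f\ge2$ there is a $c>0$ with the following property. Every randomized $T$-round $\alpha$-approximation on plain instances, of size $s$ and arity at most $r$, satisfies*
$$sT\ge\frac1{40}\cdot2^{\,c\,m^{1-1/f}/(\alpha r\ln^3m)} .$$
*In particular, if $s$ and $T$ are polynomial in $m$ and $r$ is bounded, then $\alpha=\Omega(m^{1-1/f}/\log^4m)$.*

*Proof.* We first unroll a program into a circuit. In each round we evaluate all of its operations. For each rule, one gate multiplies the right-hand side by the input bit that says whether the rule is present. A second gate takes the maximum with the coordinate being advanced. Rules of $B_0$ are always present, and rules of implications and of elements that are not edges are omitted. Including the constants zero and one, the circuit has at most $2sT+2\le4sT$ gates.

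Set $p=1/(16f\alpha)$ and $t=n/\alpha$. On $P$, the output is at least $t$ with probability at least $2/3$. Since $\mathbb E|S|=t/16$, Markov's inequality gives $|S|<t$ with probability at least $15/16$. So on $N$, the output is at least $t$ with probability at most $1/3+1/16$. By averaging, one fixed program separates these two probabilities by at least $13/48$.

Let $k$ be the floor of the right-hand side of (3), and put $c=c_0/(16f)$. If $k=0$, the claim is trivial. Otherwise Theorem 3 gives
$$4sT\cdot2^{-k}\ge\frac{13}{48}-\frac1{15}>\frac15 .$$
Thus $sT\ge2^k/20$, and rounding $k$ loses at most another factor of two. □

If every coordinate ranges over a chain of polynomial length, then a polynomial-size program stops after polynomially many rounds. Theorem 4 therefore applies to polynomial-size systems of definite Horn clauses with no further assumption on rounds or clause width.

The theorem also measures how strongly the lattice must depend on the instance. The matching algorithm of [16] can be viewed as choosing a matching and then counting those of its edges that are present. Each such count is a lower bound on $\mathrm{OPT}$ for *every* instance, and there are exponentially many to choose from. Exponentially many are needed.

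**Corollary 1.** *Consider $L$ deterministic programs, each of size at most $s$ and arity at most $r$, that stop within $T$ rounds and never output more than $\mathrm{OPT}$ on a plain instance. Suppose that on every plain instance one of them outputs at least $\mathrm{OPT}/\alpha$. Then $LsT=\Omega\big(2^{\,c\,m^{1-1/f}/(\alpha r\ln^3m)}\big)$.*

*Proof.* Run the programs on disjoint coordinates, and add rules making a new output at least each of theirs. This is a $(T+1)$-round $\alpha$-approximation of size $O(Ls)$, so Theorem 4 applies. □

Finally, the obstruction does not come from NP-hardness. For $f=2$ the instances $P$ and $N$ are bipartite, so their optima can be computed in polynomial time.

**Corollary 2.** *For fixed $f\ge2$, the best ratio within which polynomial-size monotone real circuits of arity two approximate the maximum matching size of $f$-uniform hypergraphs on $m$ vertices lies between $\Omega(m^{1-1/f}/\log^4m)$ and $O(m^{1-1/f})$.*

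*Proof.* The maximum matching size $\nu$ satisfies $\nu\le\mathrm{OPT}\le f\nu$. An approximation of either quantity thus approximates the other after rescaling, at the loss of a factor $f$. For the upper bound, unroll the deterministic program of Theorem 2. For the lower bound, apply Theorem 3 to the circuit exactly as in the proof of Theorem 4. □

This includes dynamic programs for maximum-weight matching that use only $\min$, $\max$ and $+$, since on zero-one weights they are monotone real circuits. We leave open the exact logarithmic factor in the threshold, and the optimal size for ratios below it.
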